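# Minimizing a sum of $m$ Euclidean norms in about $m^{1/3}$ block Newton iterations, with lower bounds in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Newton iterations are needed to minimize a sum of $m$ Euclidean norms. A block Newton iteration solves one weighted normal system for several right-hand sides. We give a deterministic primal–dual algorithm which, on every full-rank instance, reaches relative duality gap $\varepsilon$ in $O(m^{1/3}\ln^5(m/\varepsilon))$ such iterations. Each iteration solves exactly for $m+1$ right-hand sides and then minimizes a convex function of $m+1$ variables. The interior-point bound has the factor $m^{1/2}$, and the earlier $m^{1/3}$ bounds are polynomial in $1/\varepsilon$.

The exponent $1/3$ is optimal when the dimension of the norms is large compared with the total number of right-hand sides. A deterministic algorithm then needs $m^{1/3}/4$ iterations even to come within a factor of two. Up to a logarithmic factor the same holds for randomized algorithms, if the systems are polynomially conditioned and solved with worst-case errors of inverse polynomial size.

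## 1. Introduction

Let $b_1,\dots,b_m\in\mathbb R^d$ and $A_1,\dots,A_m\in\mathbb R^{n\times d}$, where $m\ge2$. We are concerned with the problem

$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\sum_{i=1}^m\|b_i-A_i^Tx\|. \tag{1.1}$$

Write $A=[A_1,\dots,A_m]$ and $b^T=[b_1^T,\dots,b_m^T]$, and assume that $A$ has rank $n$. Location and network problems lead to (1.1) with small $d$. Regression with grouped data leads to it with large $d$.

The smoothing Newton algorithm of Qi, Sun and Zhou [14] and the interior-point algorithms in [1,17] spend each iteration on a weighted normal system. The algorithm in [14] converges globally, and quadratically under regularity conditions. Its iteration count was observed to grow slowly with the problem size, but no bound was given.

Two kinds of bounds independent of $n$ are known. Xue and Ye [17] obtained $O(m^{1/2}\ln(m/\varepsilon))$ iterations. Chin et al. [6], following [7], obtained $m^{1/3}\varepsilon^{-8/3}$ up to logarithms. For related regression problems the leading term is now $m^{1/3}\varepsilon^{-2/3}$ [4,8,11]. When $n$ is much smaller than $m$, sparsification also helps [10]. At high accuracy the exponent $1/3$ is known for quadratic problems with M-matrices [15], but to our knowledge no exponent below $1/2$ was known for (1.1).

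In this paper we determine the optimal exponent when an iteration may use its matrix for many right-hand sides. Section 2 defines these block Newton iterations. In Section 3 we prove lower bounds of order $m^{1/3}$ for large $d$. Theorem 3.1 treats deterministic algorithms with exact solves. Theorem 3.2 treats randomized algorithms with inexact solves and loses a logarithm. Section 4 presents an accelerated algorithm for a class of smoothed problems. In Section 5 we apply it to the dual of (1.1) and obtain the main result, Theorem 5.1:

*Relative duality gap $\varepsilon$ can be reached in $O(m^{1/3}\ln^5(m/\varepsilon))$ exact block Newton iterations with $m+1$ right-hand sides each.*

No uniqueness, strict complementarity or condition number is involved. Section 6 contains conclusions.

Each iteration also requires a convex minimization in $m+1$ variables. The algorithm is therefore meant for problems with $n$ much larger than $m$. For fixed $d$ we claim no gain.

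We use the following notation. The $i$th block of $y\in\mathbb R^{md}$ is $y_i\in\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The number $[P]$ is 1 if the statement $P$ holds and 0 otherwise. All constants in $O(\cdot)$ are absolute.

## 2. The dual problem and block Newton iterations

Let
$$Y=\{y\in\mathbb R^{md}: Ay=0,\ \|y_i\|\le1,\ i=1,\dots,m\}.$$
By duality (see [1,14]), $f^*=\max_{y\in Y}b^Ty$. For $y\in\mathbb R^{md}$ put
$$\operatorname{gap}(y)=f^*-b^Ty,\qquad s_i(y)=1-\|y_i\|^2 .$$

**Definition 2.1.** A *Newton system* is a system
$$(tI+AWA^T)x=Ac+g, \tag{2.1}$$
where $t\ge0$, $W=\operatorname{Diag}(W_1,\dots,W_m)$ has positive semidefinite $d\times d$ blocks, $tI+W$ is positive definite, $c\in\mathbb R^{md}$ and $g\in\mathbb R^n$. Its *answer* is $(x,A^Tx)$. A *block Newton iteration of width $p$* obtains the answers for one pair $(t,W)$ and at most $p$ pairs $(c,g)$ chosen together.

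The matrix in (2.1) has the form of the matrix (5.13) of [14]. The choice $t=0$ gives the normal equations of interior-point methods and of Weiszfeld's method. The choice $t=1$, $W=0$ gives products with $A$ and $A^T$.

An *algorithm* knows $m,n,d$ and $b$, and learns about $A$ only through answers. Its other computations are not restricted.

## 3. Lower bound theorems

**Theorem 3.1.** *Let $p,T\ge1$ and $n=d\ge13pT$. For every deterministic algorithm that makes at most $T$ iterations of width $p$, there is an instance with $AA^T=I$ on which its output $\hat x$ satisfies*
$$f(\hat x)\ge m/2,\qquad f^*\le2\sqrt m\,T^{3/2}.$$
*In particular, $f(\hat x)>2f^*$ if $T<m^{1/3}/4$.*

**Proof.** We construct $A$ while the algorithm runs, as is done for matrix–vector products in [9,13]. Let each $b_i$ be a unit vector. We maintain subspaces $V,Z\subseteq\mathbb R^{md}$ and vectors $a,y$ such that
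$$V\perp Z,\qquad a\perp Z,\qquad y\perp V,\qquad a^Ty=b^Ty=m/2. \tag{3.1}$$
We also maintain a linear isometry from a subspace $X\subseteq\mathbb R^n$ onto $V$. The final $A^T$ will be an isometric extension of it with range in $Z^\perp$. Initially $X,V,Z$ are zero, $a=b$ and $y=b/2$.

We may always enlarge $X$ by one dimension, sending the new unit vector to a unit vector orthogonal to $V$, $Z$ and $y$. This preserves (3.1).

Suppose that the algorithm submits $(t,W)$ and $(c^j,g^j)$, $j=1,\dots,p$. Enlarge $X$ to contain all $g^j$. Replace $W$ by $tI+W$ and $c^j$ by $c^j+A^Tg^j$. Since $AA^T=I$, the systems become $AWA^Tx=Ac^j$. Let
$$S=Z+WV+\operatorname{span}\{b,\,y,\,Wa,\,c^1,\dots,c^p\}.$$
Each iteration will add at most $p+1$ dimensions to $V$ and $p$ to $Z$, so $\dim S\le6pT$. Hence for each $i$ there is a unit vector $u_i\in\mathbb R^d$ orthogonal to the $i$th block of every vector in $S+W^{-1}S$.

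Let $l$ maximize $u_i^TW_iu_i$. Define $k,h\in\mathbb R^{md}$ by
$$k_i=[i\ne l]\,u_i/\sqrt{2T},\qquad h_i=[i=l]\,Hu_i,$$
where $H>0$ is determined by $(h^TWh)(k^TW^{-1}k)=m^2$. Since $u_i^TW_i^{-1}u_i\ge1/(u_l^TW_lu_l)$,
$$H^2\le 2Tm^2/(m-1)\le4mT. \tag{3.2}$$
Put
$$\tilde k=\frac{m\,W^{-1}k}{k^TW^{-1}k},\qquad h_\pm=\tfrac12(h\pm\tilde k).$$
Then $h,k,h_\pm\perp S$, and $k$ is orthogonal to $V$ and $a$. Moreover $h^Tk=0$ and $\tilde k^TW\tilde k=h^TWh$, so that
$$h_+^TWh_-=0,\qquad k^Th_-=-m/2. \tag{3.3}$$

Let $V'=V+\operatorname{span}\{a+h_-\}$. Let $v^j$ be the vector in $V'$ for which $z^j=c^j-Wv^j$ is orthogonal to $V'$. Set
$$Z'=Z+\operatorname{span}\{z^1,\dots,z^p\},\qquad a'=a+h,\qquad y'=y+k.$$
Extend the isometry so that its range is $V'$, and answer $(x^j,v^j)$, where $x^j$ is the preimage of $v^j$. These answers are correct because the final matrix will satisfy $Az^j=0$.

We verify (3.1) for the new objects. The relations $V'\perp Z'$, $y'\perp V$, $a'\perp Z$ and $a'^Ty'=b^Ty'=m/2$ follow directly from the construction. By (3.3),
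$$y'^T(a+h_-)=m/2-m/2=0.$$
Finally, $a'=(a+h_-)+h_+$. The first term lies in $V'$. The second is orthogonal to $c^j$ and, by (3.3), to $WV'$. Hence $a'\perp z^j$.

At the end, enlarge $X$ to contain $\hat x$. Since $\dim V+1\le n\le\dim Z^\perp$, the isometry extends to $\mathbb R^n$ with a range that contains $a$ and lies in $Z^\perp$. Each update of $y_i$ was orthogonal to $y_i$, so $\|y_i\|^2\le1/4+1/2$. Therefore
$$f(\hat x)\ge y^T(b-A^T\hat x)=m/2 .$$
By (3.2), $f^*\le\sum_i\|b_i-a_i\|\le2T\sqrt{mT}$. ∎

The next theorem allows randomization, and also different matrices within a round. In exchange, the answers may contain small errors. The proof hides a chain by a random rotation, a device known from [16].

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $p\ge1$, $0<\delta\le1/2$, $\Lambda=mp/\delta$, $n=d\ge\Lambda^C$ and $1\le T\le m^{1/3}/(C\ln\Lambda)$. Suppose that a randomized algorithm runs for $T$ rounds, and in each round submits $p$ Newton systems with*
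$$\delta I\preceq tI+W\preceq I,\qquad \|c\|\le1,\qquad\|g\|\le1.$$
*Then there are an instance and a rule for answering with error at most $\delta$ such that the output satisfies $f(\hat x)>2f^*$ with probability at least $9/10$.*

**Proof.** (i) *The instance.* Let $M=m-1$, $k=\lfloor M^{1/3}\rfloor$ and $\alpha=2/\sqrt M$. For $j=1,\dots,k$, *stage $j$* consists of an independent uniform index $i_j\in\{1,\dots,M\}$ and vectors $e_j,q_{0j},q_{1j},\dots,q_{Mj}$. All these vectors together form a uniformly random orthonormal system in $\mathbb R^d$. For $x\in\mathbb R^d$ put
$$z_{ij}=q_{ij}^Tx,\qquad \xi_0=1,\qquad\xi_j=z_{0j}/\alpha,\qquad r_j=\xi_{j-1}-\xi_j-\sum_{i=1}^Mz_{ij}.$$
Let $A_m=I$ and $b_m=0$. For $i\le M$ define $A_i$ and $b_i$ by
$$A_i^Tx-b_i=\sum_{j=1}^k\bigl(z_{ij}q_{ij}+[i=i_j]\,z_{0j}q_{0j}+[i=1]\,r_je_j\bigr). \tag{3.4}$$
The vector $b$ depends only on stage 1.

Take $x$ in the span of the $q_{ij}$ with $\xi_j=1-j/k$ and $z_{ij}=1/(kM)$ for $i\ge1$. Then all $r_j$ vanish, and
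$$f^*\le2(k^{-1/2}+\alpha k)\le6/\sqrt k. \tag{3.5}$$
For any $x$, the vector $(\xi_{j-1}-\xi_j)_j=(r_j)_j+\sum_{i\ge1}(z_{ij})_j$ has norm at most $2f(x)$. Hence
$$f(x)\ge|1-\xi_\tau|/(2\sqrt\tau),\qquad 1\le\tau\le k. \tag{3.6}$$

(ii) *An ideal run.* Let $\zeta=\Lambda^{-C_1}$, $\ell=\lceil\log_2(1/\zeta)\rceil$ and $\tau_s=1+s\ell$. We take $C_1$ large and then $C$ much larger, so that in particular $\tau_T+1<k/2304$. Let $A^\tau$ be obtained by keeping only the terms $j\le\tau$ in (3.4). In the ideal run, round $s$ is answered exactly for $A^{\tau_s}$. Its systems then depend only on the algorithm's coins and the stages up to $\tau_{s-1}$.

Write $\approx$ for equality up to $\Lambda^{O(1)}\zeta$, with an exponent independent of $C_1$. Condition on the coins and on an initial segment of the stages. Let $v$ be a vector and $B$ a symmetric matrix, both determined by this conditioning and of norm at most $\Lambda^{O(1)}$. For distinct vectors $q,q'$ of later stages, Chebyshev's inequality gives
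$$q^Tv\approx0,\qquad q^TBq'\approx0,\qquad q^TBq\approx\operatorname{tr}B/d, \tag{3.7}$$
except with probability $\Lambda^{O(1)}/(\zeta^2d)$. We use (3.7) only $\Lambda^{O(1)}$ times, so all uses are valid with probability at least $19/20$.

(iii) *Decay along the chain.* Fix a system of round $s$ and put $\tau=\tau_s$. Let $x$ be its solution for $A^\tau$. Since $B=tI+W_m\succeq\delta I$, we have $\|x\|\le\Lambda^{O(1)}$. The system reads
$$Bx=g+c_m+y,\qquad y=\sum_{i\le M}A_i^\tau\bigl(c_i-W_i(A_i^\tau)^Tx\bigr).$$
Here $y$ lies in the span of the $q_{ij}$ with $j\le\tau$. Put $t'=d/\operatorname{tr}B^{-1}\in[\delta,1]$ and $\omega_i=\operatorname{tr}W_i/d$.

For $\tau_{s-1}<j\le\tau$, (3.7) gives $t'q_{ij}^Tx\approx q_{ij}^Ty$. Evaluating the right side by (3.4) and (3.7), we obtain
$$(t'+\omega_i)z_{ij}\approx\omega_1r_j\quad(i\ge1),\qquad \beta_j\xi_j\approx\omega_1(r_j-r_{j+1}),$$
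where $\beta_j=\alpha^2(t'+\omega_{i_j})$ and $r_{\tau+1}$ is read as 0. Let
$$S=\sum_{i\le M}\frac1{t'+\omega_i},\qquad \kappa=\frac{\omega_1}{1+\omega_1S}\le\frac1S.$$
The first relation gives $\omega_1r_j\approx\kappa(\xi_{j-1}-\xi_j)$. The second then becomes
$$\beta_j\xi_j+\kappa(2\xi_j-\xi_{j-1}-\xi_{j+1})\approx0,\qquad\tau_{s-1}<j\le\tau, \tag{3.8}$$
where $\xi_{\tau+1}$ is read as $\xi_\tau$.

The matrix of (3.8) is at least $\alpha^2\delta I$. Hence $\xi_j\approx\bar\xi_j$, where $\bar\xi$ solves (3.8) exactly with the same value at $\tau_{s-1}$. Backward induction gives $\bar\xi_j=\vartheta_j\bar\xi_{j-1}$, where $\vartheta_{\tau+1}=1$ and
$$0\le\vartheta_j=\frac{\kappa}{\beta_j+2\kappa-\kappa\vartheta_{j+1}}\le\frac{\kappa}{\beta_j+\kappa}.$$
Given the system, the $\ell$ numbers $\kappa/\beta_j$ are independent, with mean at most $1/(\alpha^2M)=1/4$. By Markov's inequality their product exceeds $2^{-\ell}$ with probability at most $2^{-\ell}\le\zeta$. With probability at least $19/20$ this happens for none of the $pT$ systems. Then $\xi_\tau\approx0$ for each of them.

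(iv) *The ideal answers are accurate.* Let $D=A-A^\tau$. Then
$$(tI+AWA^T)x-Ac-g=AWD^Tx+D\bigl(W(A^\tau)^Tx-c\bigr).$$
The vectors $x$ and $W(A^\tau)^Tx-c$ are determined by the coins and the stages up to $\tau$. By (3.7) and $\xi_\tau\approx0$, both $D^Tx$ and the last term are $\approx0$. As $tI+AWA^T\succeq\delta I$, the ideal answer is within $\delta$ of the true answer when $C_1$ is large.

Our rule returns the ideal answer when it is within $\delta$ of the true one, and the true answer otherwise. With probability at least $9/10$ all the events above hold, and the run is the ideal one.

(v) *The output.* The ideal output depends only on the coins and the stages up to $\tau_T$. If $\|\hat x\|>1$, then $f(\hat x)>1$. Otherwise (3.7) gives $|\xi_{\tau_T+1}|\le1/2$ at $\hat x$. In both cases, (3.5) and (3.6) yield
$$f(\hat x)\ge\frac1{4\sqrt{\tau_T+1}}>\frac{12}{\sqrt k}\ge2f^*.$$
Averaging over the instance completes the proof. ∎

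## 4. An accelerated algorithm for smoothed problems

Fix $\sigma_1,\dots,\sigma_m>0$ and $\beta\in\mathbb R^{md}$. This section treats the problem
$$\min_{u\in\mathcal N}F(u),\qquad F(u)=-\beta^Tu+\sum_{i=1}^m\theta_i(\|u_i\|^2),\qquad \mathcal N=\Bigl\{u:\sum_i\sqrt{\sigma_i}A_iu_i=0\Bigr\}. \tag{4.1}$$

**Assumption 4.1.** Each $\theta_i:\mathbb R\to\mathbb R$ has a positive derivative, and $\ln\theta_i'$ is nondecreasing and 1-Lipschitz.

**Assumption 4.2.** Problem (4.1) has a solution $u^*$. We know $u^0\in\mathcal N$ and $R,G\ge1$ such that $\|u^0-u^*\|\le R$, and $\|\nabla F(u)\|\le G$ whenever $\|u-u^*\|\le3R$.

The function $F$ is convex. Carmon et al. [4] showed that about $R^{2/3}$ minimizations over unit balls suffice for a smooth convex function. Their Newton implementation needs a Hessian that is stable on these balls, and this may fail here when $\|u_i\|$ is large. We instead linearize $\|u_i\|^2$ inside $\theta_i$ and keep $\theta_i$ itself. Linearization on small balls is used for first-order methods in [5].

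**Lemma 4.1.** *Let $\theta$ satisfy Assumption 4.1. Fix $\tau\in\mathbb R$, and put $\varphi(z)=\theta(\tau+z)-\theta(\tau)$ and $\omega=\varphi'(0)$. Then, for $\ell\in\mathbb R$ and $0\le q\le1/4$,*
$$4\varphi(\ell/4)+\tfrac14\omega q\ \le\ \varphi(\ell+q)\ \le\ \tfrac12\varphi(2\ell)+2\omega q. \tag{4.2}$$

**Proof.** The right inequality follows from convexity and $\frac12\varphi(2q)\le e^{1/2}\omega q$.

If $\varphi'(\ell)\ge\omega/2$, the left inequality follows from $\varphi(\ell+q)\ge\varphi(\ell)+\omega q/2$ and $\varphi(\ell)\ge4\varphi(\ell/4)$.

Otherwise $\ell<0$. Put
$$B(z)=\varphi(z)-\varphi(\ell/4)-\varphi'(\ell/4)(z-\ell/4).$$
On $(-\infty,0]$ the function $\varphi'$ is nondecreasing and $\omega$-Lipschitz. Hence $B(z)\ge(\varphi'(z)-\varphi'(\ell/4))^2/(2\omega)$ for $z\le0$, and
$$\varphi(\ell)-4\varphi(\ell/4)=B(\ell)+3B(0)\ge\frac{(\varphi'(0)-\varphi'(\ell))^2}{4\omega}\ge\frac\omega{16}\ge\frac{\omega q}4.$$
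Since $\varphi(\ell+q)\ge\varphi(\ell)$, the lemma follows. ∎

Fix $\bar u\in\mathcal N$ and $0<\xi\le1/32$. For $\lambda>0$ let $F_\lambda(u)=F(u)+\frac\lambda2\|u-\bar u\|^2$. Let $u_\lambda$ be its minimizer on $\mathcal N$, and put $e_\lambda(u)=F_\lambda(u)-F_\lambda(u_\lambda)$. Then
$$e_\lambda(u)\ge\tfrac\lambda2\|u-u_\lambda\|^2,\qquad u\in\mathcal N. \tag{4.3}$$
Given $u\in\mathcal N$, define $\varphi_i$ and $\omega_i$ as in Lemma 4.1 from $\theta_i$ and $\tau=\|u_i\|^2$. The *model* at $u$ is the convex function
$$U(h)=-(c^0)^Th+\sum_{i=1}^m\Bigl(a_i\|h_i\|^2+\tfrac12\varphi_i(4u_i^Th_i)\Bigr),$$
where $c^0=\beta+\lambda(\bar u-u)$ and $a_i=2\omega_i+\lambda/2$. A *model step* replaces $u$ by $u+h$, where $h\in\mathcal N$ and
$$U(h)\le\min\Bigl\{0,\ \min_{\mathcal N}U+\lambda\xi^2/32\Bigr\}.$$

**Lemma 4.2.** *Suppose that Assumption 4.1 holds.*

(i) *A model step requires one block Newton iteration of width $m+1$ and a convex minimization in $m+1$ variables.*

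(ii) *If $e_\lambda(u)<\lambda/32$, then $e_\lambda(u+h)\le\min\{e_\lambda(u),\ \frac78e_\lambda(u)+\lambda\xi^2/32\}$.*

**Proof.** (i) Let $\Pi c$ minimize $\sum_ia_i\|h_i\|^2-c^Th$ on $\mathcal N$. The map $\Pi$ is linear, and
$$(\Pi c)_i=\frac{c_i-\sqrt{\sigma_i}A_i^Tx}{2a_i},\qquad\text{where}\quad\sum_i\frac{\sigma_i}{a_i}A_iA_i^Tx=\sum_i\frac{\sqrt{\sigma_i}}{a_i}A_ic_i. \tag{4.4}$$
For $1\le j\le m$, let $c^j$ have $j$th block $u_j$ and all other blocks zero. The optimality condition shows that the minimizer of $U$ on $\mathcal N$ lies in the span of $\Pi c^0,\dots,\Pi c^m$. These vectors are obtained from (4.4) with a single matrix.

(ii) Apply (4.2) with $\ell=2u_i^Th_i$ and $q=\|h_i\|^2$. For every $h$ with $\|h\|\le1/2$ we obtain
$$8U(h/8)\le F_\lambda(u+h)-F_\lambda(u)\le U(h). \tag{4.5}$$
By (4.3), the set $\{v\in\mathcal N:F_\lambda(v)\le F_\lambda(u)\}$ has diameter less than $1/2$.

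Suppose that the model step had $\|h\|>1/2$. Then $h'=h/(2\|h\|)$ would satisfy $U(h')\le0$ by convexity, and (4.5) would put $u+h'$ in this set. This is impossible, so (4.5) applies to the model step. It also applies to $u_\lambda-u$, which gives $\min_{\mathcal N}U\le-e_\lambda(u)/8$. The two facts prove (ii). ∎

**Algorithm 4.1** (input $\bar u\in\mathcal N$ and $\nu>0$).

*Step 0*: Let $u:=\bar u$ and $\lambda:=2^j\nu$, where $j$ is the least nonnegative integer with $2^j\nu\ge G/\xi$.

*Step 1*: If $\lambda=\nu$ or $\|u-\bar u\|\ge1/8$, return $(u,\lambda)$.

*Step 2*: Halve $\lambda$, take $\lceil16\ln(1/\xi)\rceil$ model steps, and go to Step 1.

**Lemma 4.3.** *Suppose that Assumption 4.1 holds and $\|\nabla F(\bar u)\|\le G$. Then the output of Algorithm 4.1 satisfies $\|u-u_\lambda\|\le\xi$ and*
$$F(v)\ge F(u)+\lambda(\bar u-u)^T(v-u)-\lambda\xi\bigl(\|v-u\|+\xi/2\bigr),\qquad v\in\mathcal N. \tag{4.6}$$

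**Proof.** We claim that $e_\lambda(u)\le\lambda\xi^2/2$ at every visit to Step 1. At the first visit, $e_\lambda(\bar u)\le G^2/(2\lambda)\le\lambda\xi^2/2$.

Suppose that the parameter has just been reduced from $2\lambda$ to $\lambda$. By the claim and (4.3), $\|u_{2\lambda}-\bar u\|\le1/8+\xi$. For $v\in\mathcal N$,
$$\begin{aligned}F_\lambda(v)&\ge F_{2\lambda}(u)-\lambda\xi^2+\lambda\|v-u_{2\lambda}\|^2-\tfrac\lambda2\|v-\bar u\|^2\\&\ge F_\lambda(u)-\lambda\xi^2-\lambda\|u_{2\lambda}-\bar u\|^2 .\end{aligned}$$
Thus $e_\lambda(u)\le26\lambda/1024<\lambda/32$. By Lemma 4.2, the model steps reduce it to at most $\lambda\xi^2/32+\lambda\xi^2/4$. This proves the claim.

The claim and (4.3) give $\|u-u_\lambda\|\le\xi$ and
$$F_\lambda(v)\ge F_\lambda(u)-\tfrac12\lambda\xi^2+\tfrac\lambda2\|v-u\|^2-\lambda\xi\|v-u\|,$$
which is (4.6). ∎

The outer iteration is the acceleration of Monteiro and Svaiter [12], with the damping introduced in [3]. We include the analysis needed for (4.6).

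**Algorithm 4.2** (input $0<\eta\le1/2$).

*Step 0*: Let
$$K:=\lceil R^{2/3}\rceil,\qquad N:=256K+K\lceil\log_2(4RG/\eta)\rceil,\qquad \xi:=\frac1{32N(K+1)^2}.$$
Let $z:=v:=u^0$ and $\alpha:=R/(2G)$.

*Step 1*: If $\alpha\ge2R^2/\eta$, return $z$.

*Step 2*: Let $a:=\alpha/K$, $\nu:=(K+1)/a$ and $\bar u:=(Kz+v)/(K+1)$. Compute $(u,\lambda)$ by Algorithm 4.1, and let $\gamma:=\nu/\lambda$.

*Step 3*: Replace $(\alpha,z,v)$ by
$$\alpha^+=\alpha+\gamma a,\qquad z^+=\frac{(1-\gamma)\alpha z+\gamma(\alpha+a)u}{\alpha^+},\qquad v^+=v-(K+1)(\bar u-u),$$
and go to Step 1.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, Algorithm 4.2 returns $z\in\mathcal N$ with $F(z)-F(u^*)\le\eta$ after $O(R^{2/3}\ln^3(RG/\eta))$ model steps.*

**Proof.** Let $E=\alpha(F(z)-F(u^*))+\frac12\|v-u^*\|^2$. Initially $E\le R^2$. We show by induction that, after $k\le N$ passes,
$$E\le R^2(1+k/N),\qquad\|z-u^*\|\le2R+k\xi. \tag{4.7}$$

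Suppose that (4.7) holds with $k<N$. Then $\|v-u^*\|\le2R$, so $\|\bar u-u^*\|\le2R+k\xi$ and Lemma 4.3 applies. The proximal map $\bar u\mapsto u_\lambda$ is nonexpansive and fixes $u^*$. Hence
$$\|u-u^*\|\le2R+(k+1)\xi\le3R,$$
and the same bound holds for $z^+$.

By convexity, and by (4.6) at the points $z$ and $u^*$, the first term of $E$ increases by at most
$$\begin{aligned}&\gamma\bigl[\alpha(F(u)-F(z))+a(F(u)-F(u^*))\bigr]\\&\qquad\le\nu(\bar u-u)^T\bigl((\alpha+a)u-\alpha z-au^*\bigr)+7R\xi\nu(\alpha+a).\end{aligned}$$
The second term increases by
$$-\nu a(\bar u-u)^T(v-u^*)+\tfrac12(K+1)^2\|\bar u-u\|^2.$$
Now $\alpha z+av=(\alpha+a)\bar u$ and $\nu(\alpha+a)=(K+1)^2$. Adding the two estimates gives
$$E^+\le E-\tfrac12(K+1)^2\|\bar u-u\|^2+R^2/N. \tag{4.8}$$
This proves (4.7).

A pass with $\gamma<1$ has $\|\bar u-u\|\ge1/8$. By (4.8), at most $256R^2/(K+1)^2\le256K$ of the first $N$ passes are of this kind. Every other pass multiplies $\alpha$ by $1+1/K$. So the algorithm stops within $N$ passes, and then $F(z)-F(u^*)\le2R^2/\alpha\le\eta$.

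In each pass $\nu\ge\eta/R^2$. Hence each call of Algorithm 4.1 takes $O(\ln^2(RG/\eta))$ model steps. ∎

## 5. A primal–dual algorithm for sums of Euclidean norms

We now reduce (1.1) to logarithmically many problems (4.1), each with $R^2=O(m\ln(m/\varepsilon))$.

One least squares solve gives the component of $b$ in the null space of $A$. If it is zero, the problem is solved. Otherwise, after shifting and scaling $x$, we may assume that
$$Ab=0,\qquad\|b\|=1,\qquad\text{and hence}\quad1\le f^*\le\sqrt m. \tag{5.1}$$

**Definition 5.1.** Let $0<\Gamma\le\sqrt m$. A point $\bar y\in Y$ is *$\Gamma$-centred* if all $\bar s_i=s_i(\bar y)$ are positive, $\operatorname{gap}(\bar y)\le\Gamma$, and
$$\sum_{i=1}^m\frac{\|z_i-\bar y_i\|^2}{\bar s_i}\le276m\qquad\text{for all }z\in Y\text{ with }\operatorname{gap}(z)\le\Gamma. \tag{5.2}$$

The point $0$ is $\sqrt m$-centred. Given a $\Gamma$-centred point $\bar y$, put
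$$\mu=\frac\Gamma{16m},\qquad\kappa=\Bigl\lceil\log_2\frac{\sqrt m}\mu\Bigr\rceil,\qquad\sigma_i=\frac{\bar s_i}{4(\kappa+1)}.$$
For $s\in\mathbb R$ define
$$w_i(s)=\frac1{\hat s}\max\Bigl\{1,\Bigl(\frac{\bar s_i}{2\hat s}\Bigr)^\kappa\Bigr\},\qquad\text{where }\hat s=\max\{s,\bar s_i/4\},$$
and let
$$\Phi(y)=-\frac{b^Ty}\mu+\sum_{i=1}^m\int_0^{\|y_i\|^2}w_i(1-\tau)\,d\tau. \tag{5.3}$$
The $i$th integral equals the barrier $-\ln s_i(y)$ as long as $s_i(y)\ge\bar s_i/2$. Beyond that point it continues as a steep finite penalty, in the spirit of [2].

Since $w_i(s)\ge1$ for $s\le1$, the function $\Phi(y)-\|y\|^2$ is convex. Thus $\Phi$ has a unique minimizer $y^+$ subject to $Ay=0$, and
$$\Phi(y)-\Phi(y^+)\ge\|y-y^+\|^2\qquad\text{if }Ay=0. \tag{5.4}$$
Put $s_i^+=s_i(y^+)$ and $w_i^+=w_i(s_i^+)$. By optimality there is an $x^+$ with
$$b_i-A_i^Tx^+=2\mu w_i^+y_i^+,\qquad i=1,\dots,m. \tag{5.5}$$

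**Lemma 5.1.** *The point $y^+$ has the following properties:*

(i) *$s_i^+>\bar s_i/4$ for all $i$, so that $y^+\in Y$;*

(ii) *$\operatorname{gap}(y^+)\le13\Gamma/16$;*

(iii) *$\sum_i\|z_i-y_i^+\|^2/s_i^+\le68m$ for all $z\in Y$ with $\operatorname{gap}(z)\le\Gamma$;*

(iv) *$\sum_iw_i^+s_i^+\le27m$.*

**Proof.** Let $Az=0$. Taking the inner product of (5.5) with $z-y^+$ gives
$$\frac{\operatorname{gap}(y^+)}\mu+\sum_iw_i^+\bigl(s_i(z)-s_i^++\|z_i-y_i^+\|^2\bigr)=\frac{\operatorname{gap}(z)}\mu.$$
Add $3/4$ of this identity at $\bar y$ to $1/4$ of it at $z\in Y$, and drop nonnegative terms. With $\rho_i=w_i^+(\frac34\bar s_i-s_i^+)$ we obtain
$$\frac{\operatorname{gap}(y^+)}\mu+\sum_i\rho_i+\frac14\sum_iw_i^+\|z_i-y_i^+\|^2\le12m+\frac{\operatorname{gap}(z)}{4\mu}. \tag{5.6}$$
If $s_i^+\ge\bar s_i/2$, then $w_i^+s_i^+=1$. Otherwise $\rho_i>0$ and $w_i^+s_i^+\le2\rho_i$. In both cases
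$$\rho_i\ge-1,\qquad w_i^+s_i^+\le2\rho_i+3. \tag{5.7}$$

Suppose that (i) fails. Among the indices violating it, let $j$ have the smallest $s_j^+$, and put $v=\max\{0,-s_j^+\}$. Then $y^+/(1+v)\in Y$, so $\operatorname{gap}(y^+)\ge-v\sqrt m$. Also $w_j^+=2^{\kappa+2}/\bar s_j$, so $\rho_j\ge2^{\kappa+2}(\frac12+v)$. Taking an optimal $z$ in (5.6), we find
$$2^{\kappa+1}+v\bigl(2^{\kappa+2}-\sqrt m/\mu\bigr)\le13m.$$
This contradicts $2^\kappa\ge\sqrt m/\mu\ge16m$, and (i) is proved.

Consequently $\operatorname{gap}(y^+)\ge0$ and $w_i^+\ge1/s_i^+$. For an optimal $z$, (5.6) and (5.7) give $\operatorname{gap}(y^+)\le13m\mu$ and $\sum_i\rho_i\le12m$. These imply (ii) and (iv). If $\operatorname{gap}(z)\le\Gamma$, the right side of (5.6) is at most $16m$, and (iii) follows. ∎

**Algorithm 5.1** (input $0<\varepsilon\le1/2$).

*Step 0*: Normalize as in (5.1). Let $\bar y:=0$ and $\Gamma:=\sqrt m$.

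*Step 1*: Form $\Phi$ by (5.3), and let
$$\zeta:=\min\Bigl\{\frac\Gamma{16},\ \frac\varepsilon{24}\min_i\sigma_i\Bigr\}.$$
Minimize $\Phi$ subject to $Ay=0$ by Algorithm 4.2, in the variables $u_i=y_i/\sqrt{\sigma_i}$. Start from $\bar y$, take $\eta=\zeta^2$, and take $R,G$ from (5.8) below. Call the result $\tilde y$.

*Step 2*: If $\Gamma\le\varepsilon/8$, return $\tilde y$ and the minimizer $x$ of
$$\sum_i\|b_i-A_i^Tx\|^2/\tilde w_i,\qquad\text{where }\tilde w_i=w_i(s_i(\tilde y)).$$

*Step 3*: Let $\bar y:=\tilde y$ and $\Gamma:=7\Gamma/8$, and go to Step 1.

**Theorem 5.1.** *Let $A$ have rank $n$ and let $0<\varepsilon\le1/2$. Algorithm 5.1 returns $x\in\mathbb R^n$ and $\tilde y\in Y$ with*
$$f(x)\le(1+\varepsilon)\,b^T\tilde y\le(1+\varepsilon)f^*.$$
*It uses $O(m^{1/3}\ln^5(m/\varepsilon))$ exact block Newton iterations of width $m+1$, and at most as many convex minimizations in $m+1$ variables. In each iteration $t=0$ and every $W_i$ is a multiple of the identity.*

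**Proof.** We first show that Step 1 is well defined when $\bar y$ is $\Gamma$-centred. In the variables $u$, the function $\Phi$ has the form (4.1) with
$$\theta_i'(\tau)=\sigma_iw_i(1-\sigma_i\tau).$$
The function $\ln w_i$ is nonincreasing and Lipschitz with constant $4(\kappa+1)/\bar s_i=1/\sigma_i$. So Assumption 4.1 holds.

By Lemma 5.1(i) and (ii), we may put $z=y^+$ in (5.2). Since $\sigma_i\le1$ and $w_i\le2^{\kappa+2}/\bar s_i$, Assumption 4.2 holds with
$$R^2=1104(\kappa+1)m,\qquad G=\frac1\mu+\frac{2^{\kappa+3}(\sqrt m+3R)}{\min_i\bar s_i}. \tag{5.8}$$

Next we show that $\tilde y$ is $(7\Gamma/8)$-centred. Theorem 4.1 and (5.4) give $\|\tilde y-y^+\|\le\zeta$. Hence
$$|s_i(\tilde y)-s_i^+|\le3\zeta\le\varepsilon\sigma_i/8. \tag{5.9}$$
As $\sigma_i\le s_i^+$, it follows that $s_i(\tilde y)\ge s_i^+/2\ge\bar s_i/8$. Moreover
$$\operatorname{gap}(\tilde y)\le13\Gamma/16+\zeta\le7\Gamma/8.$$
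For $z\in Y$ with $\operatorname{gap}(z)\le\Gamma$, Lemma 5.1(iii) gives
$$\sum_i\frac{\|z_i-\tilde y_i\|^2}{s_i(\tilde y)}\le4\sum_i\frac{\|z_i-y_i^+\|^2+\|\tilde y_i-y_i^+\|^2}{s_i^+}\le276m.$$
By induction, $\bar y$ is $\Gamma$-centred at every visit to Step 1.

We now consider the output. By (5.9), $|\ln(\tilde w_i/w_i^+)|\le\varepsilon/8$. Use the inequality of arithmetic and geometric means, the minimality of $x$, and (5.5). This gives
$$\begin{aligned}f(x)&\le\sum_i\Bigl(\frac{\|b_i-A_i^Tx^+\|^2}{4\mu\tilde w_i}+\mu\tilde w_i\Bigr)\\&\le e^{\varepsilon/8}\mu\sum_iw_i^+\bigl(1+\|y_i^+\|^2\bigr)=e^{\varepsilon/8}\Bigl(b^Ty^++\mu\sum_iw_i^+s_i^+\Bigr).\end{aligned}$$
By Lemma 5.1(iv) and $\Gamma\le\varepsilon f^*/8$, we have $f(x)\le e^{3\varepsilon/8}f^*$. Also $b^T\tilde y\ge(1-\varepsilon/8)f^*\ge e^{-\varepsilon/4}f^*$. Since $e^{5\varepsilon/8}\le1+\varepsilon$, the stated accuracy follows.

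It remains to count the iterations. Let $L=\ln(m/\varepsilon)$. Step 1 is executed $O(L)$ times, and each execution decreases a slack by a factor of at most 8. So $1/\bar s_i$, $1/\mu$, $2^\kappa$, $1/\zeta$, $R$ and $G$ are all bounded by $(m/\varepsilon)^{O(1)}$, and $R^2=O(mL)$. By Theorem 4.1, each execution takes $O((mL)^{1/3}L^3)$ model steps. Lemma 4.2(i) completes the proof. ∎

**Remark.** On the span used in Lemma 4.2, the model is determined by the functions $\varphi_i$ and the numbers $(c^j)^T\Pi c^k$. Once the matrices $A_iA_i^T$ are stored, these numbers and the resulting step cost $O(n^3+mn^2+m^2n+mnd)$ arithmetic operations. For $n\ge m$ this is the cost of a dense interior-point iteration. The additional work is the convex minimization in $m+1$ variables, whose size does not depend on $n$ or $d$.

Theorems 3.1 and 5.1 give the following statement.

**Corollary 5.1.** *Fix $p\ge m+1$ and $0<\varepsilon\le1/2$. Let $T$ be the least number of exact iterations of width $p$ with which a deterministic algorithm attains relative error $\varepsilon$ on all full-rank instances with $m$ norms, for all $n$ and $d$. Then*
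$$\tfrac14m^{1/3}\le T\le O\bigl(m^{1/3}\ln^5(m/\varepsilon)\bigr).$$

## 6. Conclusions

We have determined, up to logarithmic factors, the dimension-free number of block Newton iterations that deterministic algorithms need for (1.1). With at least $m+1$ right-hand sides per iteration this number is $m^{1/3}$, both at constant and at inverse polynomial accuracy. In high dimension, randomization and parallel solves do not lower the exponent when the solves have small worst-case errors.

Our results do not show whether the bound of Theorem 5.1 can be attained with far fewer right-hand sides. They also leave open whether Theorem 3.2 holds for exact solves. The algorithm has not been tested numerically.
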